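# Learning almost every ordinary differential equation from six noisy observations per trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal studies follow many subjects, each measured a few times, with noise, from an unknown initial state. We ask whether such data determine a nonparametric system $\dot x=f(x)$ in $\mathbb R^d$ at a rate polynomial in the number $n$ of subjects. No estimator achieves this for every smooth $f$. We prove that six visits at random times nevertheless suffice for almost every Lipschitz or Hölder field, in the sense of prevalence, in every dimension. The noise has finite variance and an unknown law, which may depend on the state. The estimator solves eigenvalue problems and runs in polynomial time. With $2d+4$ visits, it also learns almost every Matérn random field. Lower bounds show that, at fixed smoothness, the optimal exponent has order exactly $1/d$, and that a common visit schedule allows only logarithmic rates.

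## 1. Introduction

### 1.1. The problem and related works

Lahouel, Wells, Rielly, Lew, Lovitz and Jedynak [1] introduced a kernel method that fits a vector field and the initial conditions of its trajectories to noisy observations. Their motivating data, on amyloid accumulation, contain 179 subjects with about three visits each. Their theorem concerns a different regime. It bounds the squared error along one trajectory by $O(m^{-1/2})$, where $m$ is the number of observations of that trajectory. It leaves open the question raised by the application: how well can the field be learned by recruiting more subjects, when the number of visits and the noise level stay fixed?

In this regime no subject's state can be estimated consistently. Each new subject brings a new unknown initial condition, as in the problem of Neyman and Scott [2].

Existing theory avoids this difficulty in several ways. Schötz [3] and Schötz and Siebel [4] obtain the minimax rate $n^{-\beta/(2\beta+2+d)}$ for $\beta$-smooth fields from many short trajectories with known initial conditions. Henneuse [5] allows random initial conditions, which are still observed exactly. Paul, Peng and Burman [6] let the number of measurements per curve grow. For sparse data, Müller and Yao [7] estimate linear dynamics, and Zhou and Müller [8] treat measurement errors whose variance tends to zero.

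Results on measurement error suggest that only logarithmic rates are possible. This is the case for regression with Gaussian errors in the covariates [9] and for multivariate deconvolution with unknown noise [10]. We show that typical vector fields escape this barrier. A typical field leaves small oscillations on the trajectories that cross it, and these oscillations identify the place of crossing. They are invisible in one subject, but can be read from low-order moments of the population. We know of no published polynomial rate for a nonparametric field with unobserved initial states, a fixed number of visits and a fixed noise level.

Several ideas come from elsewhere. Removing noise by multiplying distinct visits is standard in functional data analysis [11]. Our eigenvalue test uses the localizing matrices of Lasserre [12]; see [13] for the recovery of graphs from moments. Reweighting by powers of a linear form is used in tensor decomposition [14]. Recovery without estimating the latent variables occurs for randomly shifted periodic curves [15] and in multi-reference alignment [16], where generic signals are also easier than worst-case ones. There the shifts act in a known way, whereas here the flow itself is unknown.

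### 1.2. Main contributions

1. We give a polynomial-time estimator that uses neither the noise law nor the initial law. It includes a test that certifies its accuracy at a given point (Proposition 1).
2. We prove that six visits give a polynomial rate for almost every field, in every dimension (Theorem 1).
3. We prove polynomial rates for almost every Matérn field (Theorem 2). As $d\to\infty$, the exponent is within a factor $7/3$ of optimal.
4. We prove three limits on all estimators (Theorem 3). The exponent is at most of order $1/d$, a common visit schedule destroys polynomial rates, and "almost every" cannot be replaced by "every".

Section 2 describes the estimator, Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses their scope. The proofs are in Appendices A and B.

## 2. Model and algorithm

### 2.1. Background on typical vector fields

For $\beta\ge1$, let $C^\beta$ be the Banach space of maps $\mathbb R^d\to\mathbb R^d$ with bounded derivatives of orders $0,\dots,\lceil\beta\rceil-1$, the last being Hölder with exponent $\beta-\lceil\beta\rceil+1$. Thus $C^1$ denotes the bounded Lipschitz fields. We use two notions of a typical field.

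A Borel set $\mathcal G\subset C^\beta$ is *prevalent* [17] if some random element $W$ of $C^\beta$ with tight law satisfies
$$\mathbb P(f_0+W\in\mathcal G)=1\qquad\text{for every }f_0\in C^\beta .$$
Subsets of its complement are called *shy*. In finite dimension, prevalence is equivalent to full Lebesgue measure.

A *Matérn field of order $\beta$* has $d$ independent, centered, stationary Gaussian components with spectral density $c_1(c_2+|\xi|^2)^{-\beta-d/2}$, where $c_1,c_2>0$. Almost surely it is locally $C^\gamma$ for all $\gamma<\beta$ and grows at most linearly. It is a Gaussian process prior on the field, in the spirit of [18].

### 2.2. Notations

Let $\phi_t$ be the flow of $f$. We observe the pairs $(t_{ij},y_{ij})$, where $t_{ij}\in[0,1]$ and
$$X_i(t)=\phi_t(X_i(0)),\qquad y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad i\le n,\quad j\le m.$$
The visits of a subject are listed in random order, and $X$ denotes a generic trajectory. We write $B(a,r)$ for a ball, $B_R=B(0,R)$, and $\|g\|_U=\sup_U|g|$. The positive constants $c,C,C_N$ may change from line to line.

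### 2.3. From noisy visits to moment matrices

Fix positive integers $k,p,D$ with $2k+2p\le m$, and a bandwidth $r>0$. Define
$$F=\Big(\int_0^1e^{-2\pi\mathrm i lt}X(t)\,dt\Big)_{|l|\le D},\qquad \Psi=F^{\otimes k}.$$
Choose $\kappa\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,2p$. For $t$ in the grid $\mathcal T=r\mathbb Z\cap[r,1-r]$, the smoothed position and velocity are
$$Z_t=\int\kappa(s)X(t+rs)\,ds,\qquad V_t=-\frac1r\int\kappa'(s)X(t+rs)\,ds .$$
If $Q$ is a real polynomial of degree at most $2p$ in $Z_t$, or a coordinate of $V_t$, put
$$M_t[Q]=\mathbb E[Q\,\Psi\Psi^*].$$

When $Q$ is a monomial or a coordinate of $V_t$, each entry of $M_t[Q]$ has the form $\mathbb E\prod_{j\le l}\int w_j\cdot X$, with known functions $w_j$ and $l\le m$. We estimate it by
$$\frac1n\sum_{i=1}^n\prod_{j\le l}w_j(t_{ij})\cdot y_{ij}. \tag{1}$$
Taking Hermitian parts and extending linearly in $Q$ defines $\hat M_t[Q]$.

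### 2.4. Eigenvalue method

To estimate $f(a)$, we look for a weight $|\mathbf u^*\Psi|^2$ concentrated on trajectories that pass near $a$. We then average their velocities.

**Algorithm 1.** Set $\eta=D^kr^{-p-1}n^{-1/2}\log n$. Given a point $a$:

1. For each $t\in\mathcal T$, compute the largest eigenvalue of $\hat M_t[\,r^{2p}-|Z_t-a|^{2p}]$.
2. If all these eigenvalues are below $\eta$, *reject* $a$ and return $\hat f(a)=0$.
3. Otherwise *accept* $a$. Take a time $t$ and a unit eigenvector $\mathbf u$ with eigenvalue at least $\eta$, and set
$$\hat E_a[Q]=\frac{\mathbf u^*\hat M_t[Q]\mathbf u}{\mathbf u^*\hat M_t[1]\mathbf u},\qquad \hat f(a)=\hat E_a[V].$$

Inside $\hat E_a$, the symbols $Z$ and $V$ refer to the selected time.

A variant uses higher smoothness. Fix nodes $b_1,\dots,b_J$ that are unisolvent for polynomials of degree at most $2p-1$, and a large constant $H=H(d,p)$. If all the points $a_l=a+Hrb_l$ are accepted, find the vector-valued polynomial $P$ of that degree with
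$$\hat E_{a_l}\Big[P\Big(\frac{Z-a}{Hr}\Big)\Big]=\hat E_{a_l}[V],\qquad l\le J, \tag{2}$$
and return $\tilde f(a)=P(0)$. Either estimator is set to zero where it is undefined.

### 2.5. Computational complexity

Our choices of parameters satisfy $D^{2k}/r=O(n)$. The algorithm therefore handles $O(n)$ matrices of order $O(\sqrt n)$, and its cost is polynomial in $n$. It never integrates an ODE or estimates an initial condition.

## 3. Consistency of the estimated field: polynomial rates

We use the following assumptions.

- $\mathbf A_1$: The subjects are i.i.d. The times $t_{i1},\dots,t_{im}$ are independent, uniform on $[0,1]$, and independent of $X_i(0)$.
- $\mathbf A_2$: Given $X_i(0)$ and the times, the errors $\epsilon_{i1},\dots,\epsilon_{im}$ are independent and centered, with second moments at most $\sigma^2<\infty$.
- $\mathbf A_3$: The state $X_i(0)$ has a bounded, lower semicontinuous, compactly supported density $\mu$.

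The region explored by the trajectories is the open set
$$\Omega=\bigcup_{0<t<1}\phi_t(\{\mu>0\}).$$
We say that an estimator *has rate $n^{-\alpha}$ on $U$* if, for some $C$ and all large $n$, its error in $\|\cdot\|_U$ is at most $Cn^{-\alpha}$ with probability at least $1-C/\log n$. The constant and the required sample size may depend on $f,\mu,\sigma,U$. In both theorems below, the tuning depends only on $n,d,\beta$.

**Theorem 1.** *Let $d\ge1$, $\beta\ge1$ and $m\ge6$. There is a prevalent set $\mathcal G\subset C^\beta$ with the following property. For every $f\in\mathcal G$, and every initial law and noise satisfying $\mathbf A_1$–$\mathbf A_3$, the estimator $\hat f$ has rate $n^{-\alpha}$ on every compact $U\subset\Omega$, where*
$$\alpha=\frac1{32(\beta+2)(d+2\beta+2)}.$$

A prevalent set need not have full measure under a given prior. Matérn fields therefore need a separate argument, which uses more visits and gives better exponents.

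**Theorem 2.** *Let $\beta\ge3/2$ and $f=f_0+W$, where $f_0\in C^\beta$ is arbitrary and $W$ is a Matérn field of order $\beta$. For almost every $W$, the following holds for every initial law and noise satisfying $\mathbf A_1$–$\mathbf A_3$, and every compact $U\subset\Omega$ containing no zero of $f$.*

*(a) If $m\ge2d+4$, then $\hat f$ has rate $n^{-\alpha}$ on $U$ with $\alpha=\dfrac1{8(\beta+2)(d+2)}$.*

*(b) If $m\ge2d+6\lceil\beta/2\rceil$, then $\tilde f$ has rate $n^{-\alpha}$ on $U$ with $\alpha=\dfrac\beta{4(\beta+2)(d+\beta+3)}$.*

Both theorems rest on a finite sample result that holds for every field.

**Proposition 1.** *Assume $\mathbf A_1$ and $\mathbf A_2$. Suppose that the trajectories stay in $B_R$ and that $f$ has $C^\gamma$ norm at most $L$ on $B_{R+2}$, where $1\le\gamma\le2p$. There is $C=C(d,k,p,\kappa,\gamma,R,L,\sigma)$ such that, if $n\ge C$ and $r\le1/C$, then with probability at least $1-C/\log n$:*

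- *$|\hat f(a)-f(a)|\le Cr$ at every accepted $a\in B_R$;*
- *$|\tilde f(a)-f(a)|\le Cr^\gamma$ at every $a\in B_R$ whose points $a_l$ are all accepted.*

The main task is thus to show that points are accepted. It is enough that a concentrated weight exists, because the eigenvalue problem searches over all weights. In the proof we may therefore build the weight from the unknown $f$.

For Theorem 1, we add two faint plane waves with random frequencies in each small cell of the state space. A trajectory crossing the cell oscillates at two corresponding frequencies in time. By Plancherel's theorem, trajectories elsewhere rarely carry much energy at both. The product of the two Fourier coefficients then singles out the cell. Its squared modulus uses four visits, and the squared distance to $a$ uses two more.

For Theorem 2, we correlate a trajectory with the scale-$h$ oscillations of the trajectory through $a$. The correlation has order one on a set of volume about $h^d$, and order about $\sqrt h$ elsewhere. Its $2k$-th power is concentrated as soon as $k>d$.

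## 4. Limits on any estimator

The following bounds hold even when the noise law and the initial law are known.

**Theorem 3.** *Assume $\mathbf A_1$ and $\mathbf A_3$, with any fixed $m$. Let the errors be i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, independent of the states and times. Let $B$ be any ball and $(\hat f_n)$ any sequence of estimators. In (a) and (b), $f=f_0+W$ is as in Theorem 2, and $\mathbb P$ is the joint law of $W$ and the data.*

*(a) If $\alpha>\dfrac{\beta}{(2\beta+3)d}$, then $\mathbb P(\|\hat f_n-f\|_B\le n^{-\alpha})\to0$. Moreover, for every $\beta\ge1$ and every such $\alpha$, the fields in $C^\beta$ at which $\hat f_n$ has rate $n^{-\alpha}$ on $B$ form a shy set.*

*(b) Suppose instead that all subjects are observed at the same $m$ fixed times. If $\alpha>\beta(m+1/d)$, then $\mathbb P(\|\hat f_n-f\|_B\le(\log n)^{-\alpha})\to0$.*

*(c) Suppose that $\mu$ is a smooth product density. There is a field $f$, bounded together with all its derivatives and with $|f|\ge1$, such that for every $\alpha>0$,*
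$$\mathbb P_f(\|\hat f_n-f\|_B\le n^{-\alpha})<3/4\quad\text{for infinitely many }n.$$

**Corollary 1.** *For fixed $\beta$, the optimal exponent has order $1/d$, both for prevalent fields with six visits and for Matérn fields with $2d+4$ visits. As $d\to\infty$, the ratio of the exponents in Theorem 3(a) and Theorem 2(b) tends to $(4\beta+8)/(2\beta+3)\le7/3$.*

With known initial conditions, the exponent $\beta/(2\beta+2+d)$ tends to $1/2$ as the smoothness grows. With unobserved ones, the exponent for typical fields stays below $1/(2d)$ at every finite smoothness.

## 5. Discussion

A bounded number of noisy visits determines a typical vector field at a polynomial rate. The study design matters: spreading the visits over time turns a logarithmic rate into a polynomial one. If the number of visits varies independently of the other variables, it suffices that a positive fraction of the subjects reach the required number.

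The results have limits. The exponents are small, as Theorem 3(a) partly forces, and we do not claim that Algorithm 1 is competitive on a few hundred subjects. The proofs use the fine structure of typical fields, so they give no rate for a prescribed analytic field such as the Lorenz system. We have not determined the exact exponent, or whether fewer than six visits suffice.

## Appendix A. Proofs of the upper bounds

### A.1. Accuracy at accepted points

*Proof of Proposition 1.* Conditioning on the trajectory and the times shows that (1) is unbiased, with variance at most $Cn^{-1}\prod_j\|w_j\|_{L^2}^2$. These squared norms are $1$ for a Fourier coefficient, $C/r$ for a coordinate of $Z_t$, and $C/r^3$ for a coordinate of $V_t$. Hence, for each monomial or velocity coordinate $Q$,
$$\mathbb E\|\hat M_t[Q]-M_t[Q]\|_{\rm Frob}^2\le CD^{2k}r^{-2p-1}/n .$$
Let $\mathcal A$ be the event that all these errors, over $t\in\mathcal T$, are at most $\eta/\sqrt{\log n}$. Markov's inequality gives $\mathbb P(\mathcal A^c)\le C/\log n$. On $\mathcal A$, for large $n$, the error is at most $\eta/2$ for every polynomial whose coefficients are bounded by a given constant.

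Work on $\mathcal A$, and let $a\in B_{R+1}$ be accepted. Then
$$\mathbb E\big[|\mathbf u^*\Psi|^2(r^{2p}-|Z_t-a|^{2p})\big]\ge\eta/2,$$
where the expectation is over a fresh trajectory. In particular $\mathbf u^*M_t[1]\mathbf u\ge\eta/(2r^{2p})$. Let $E_a$ denote expectation under the law reweighted by $|\mathbf u^*\Psi|^2$. We obtain
$$E_a|Z-a|^{2p}\le r^{2p},\qquad |\hat E_a[Q]-E_a[Q]|\le Cr^{2p} \tag{3}$$
for polynomials $Q$ with bounded coefficients and for coordinates of $V$.

Taylor's formula gives $Z_t=X(t)+O(r^{\gamma+1})$ and $V_t=\dot X(t)+O(r^\gamma)$. Hence
$$V_t=f(Z_t)+O(r^\gamma). \tag{4}$$
Since $f$ is Lipschitz, (3) and (4) prove the first claim.

Now write (2) in the monomial basis. By (3), the entry for the node $b_l$ and the multi-index $\nu$, $|\nu|\le2p-1$, is
$$b_l^\nu+O(1/H)+O(r^{2p-|\nu|}).$$
The first implied constant depends only on $d,p$. For large $H$ and small $r$, the matrix thus has a bounded inverse.

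Let $P_a$ be the Taylor polynomial of $f$ at $a$ of degree $\lceil\gamma\rceil-1$. By (3) and (4), the polynomial $y\mapsto P_a(a+Hry)$ solves (2) up to an error $O(r^\gamma)$. Comparing constant coefficients proves the second claim. ∎

### A.2. A criterion for acceptance

**Lemma 1.** *Assume $\mathbf A_1$–$\mathbf A_3$. Let $f$ be locally Lipschitz with a global flow, let the trajectories stay in $B_R$, and let $U\subset\Omega$ be compact. There is $\tau_0>0$ with the following property.*

*Let $r\to0$, $D\ge n^\varepsilon$ for a fixed $\varepsilon>0$, $1\le\Lambda\le n$, and $S>0$ depend on $n$. Suppose that for each $a$ in a set $U_n\subset U$ there is a function*
$$q(x)=\prod_{l=1}^k\int w_l(s)\cdot\phi_s(x)\,ds,\qquad w_l\in C_c^\infty((-\tau_0,\tau_0);\mathbb C^d),$$
*such that, uniformly in $a$:*

1. *$\|w_l^{(N)}\|_{L^2}\le C_N\Lambda D^{(1-\varepsilon)N}$ for every $N\ge0$;*
2. *$\int_{B(a,r/2)}|q|^2\ge S$ and $\int_{B_R\setminus B(a,r/2)}|q|^2=o(r^{2p}S)$;*
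3. *$\eta\Lambda^{2k}=o(r^{2p}S)$.*

*Then, for large $n$, every $a\in U_n$ is accepted on the event $\mathcal A$.*

*Proof.* The flow is locally bi-Lipschitz. So the density of $X(t)$ is uniformly bounded and comparable to $\mu(\phi_{-t}(x))$, which is lower semicontinuous in $(t,x)$. By compactness, there are $\tau_0,c>0$ such that each $a\in U$ has an interval of times in $[\tau_0,1-\tau_0]$, of length $\tau_0$, at which this density is at least $c$ on $B(a,\tau_0)$. Choose $t\in\mathcal T$ in that interval.

Truncate the Fourier series of $w_l(\cdot-t)$ at frequency $D$. By condition 1, the $L^2$ error is at most $C_N\Lambda D^{-\varepsilon N}$ for every $N$. The tensor product of the truncated coefficient vectors therefore gives a vector $\mathbf u$ with
$$|\mathbf u|\le C\Lambda^k,\qquad |\mathbf u^*\Psi|^2=|q(X(t))|^2+O(n^{-1}).$$
The remainder is $o(r^{2p}S)$, by condition 3 and $\eta\ge n^{-1/2}$.

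Since $Z_t=X(t)+O(r^2)$, the variable $Q=r^{2p}-|Z_t-a|^{2p}$ is at least $r^{2p}/3$ when $|X(t)-a|\le r/2$. It is bounded everywhere. Conditions 2 and 3 give, for large $n$,
$$\mathbf u^*M_t[Q]\mathbf u\ge cr^{2p}S\ge2\eta|\mathbf u|^2 .$$
On $\mathcal A$, the largest eigenvalue of $\hat M_t[Q]$ is thus at least $\eta$. ∎

### A.3. Prevalent fields: proof of Theorem 1

Fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$.

**Lemma 2.** *Let $y$ have $C^\beta$ norm at most $L$ on $[-1,1]$. If $0<\delta\le1$ and $\zeta\ge1/\delta$, then for every $N$,*
$$\int_{\zeta\le|\xi|\le4\zeta}\Big|\int\chi(t/\delta)y(t)e^{-\mathrm i\xi t}dt\Big|^2d\xi\le C_N\,\delta\big(\zeta^{-2\beta}+(\delta\zeta)^{-N}\big).$$

*Proof.* Let $P$ be the Taylor polynomial of $y$ at zero of degree $\lceil\beta\rceil-1$. The Fourier transform of $\chi(\cdot/\delta)P$ is $O(\delta(\delta|\xi|)^{-N})$ for every $N$. This accounts for the second term.

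The function $\chi(\cdot/\delta)(y-P)$ has bounded $C^\beta$ norm. Its finite difference of order $\lceil\beta\rceil$ and step $1/\zeta$ is therefore $O(\zeta^{-\beta})$, with support of length $O(\delta)$. Apply Plancherel's theorem, noting that $|e^{\mathrm i\xi/\zeta}-1|\ge c$ for $\zeta\le|\xi|\le4\zeta$. ∎

**Step 1: the set $\mathcal G$.** For an integer $j\ge1$, set
$$\omega=2^j,\qquad v=\omega^{-1/(4d+8\beta+8)},\qquad \rho=\frac vj,\qquad \delta=\frac{\omega^{-1/2}}j,\qquad A=\frac{\omega^{-\beta}}{j^2}.$$
Note that $\omega^{-1/2}=v^{2d+4\beta+4}$. For a coordinate $\nu\le d$, define
$$\ell_\xi(x)=\frac1{A\delta}\int\chi(t/\delta)e^{-\mathrm i\xi t}f_\nu(\phi_t(x))\,dt .$$

Given $R$, call a triple $(j,z,\nu)$ with $z\in5\rho\mathbb Z^d$ *good* if either $|f_\nu(z)|<v$, or there are $|\xi|,|\xi'|\le j\omega$ such that $q=\ell_\xi\ell_{\xi'}$ satisfies
$$\int_{B(z,3\rho)}|q|^2>v^{d-3/4}\omega^{-1/2},\qquad \int_{B_R\setminus B(z,3\rho)}|q|^2<v^{d+7/4}\omega^{-1/2}. \tag{5}$$
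Let $\mathcal G$ consist of the fields for which, for every integer $R\ge1$, all but finitely many triples with $|z|\le R+1$ are good. Being good is an open condition on $f$, so $\mathcal G$ is Borel.

**Step 2: the rate on $\mathcal G$.** Choose $j$ with $\omega\le n^{1/(8\beta+16)}<2\omega$, and take
$$k=2,\qquad p=1,\qquad r=v\asymp n^{-\alpha},\qquad D=\lceil\omega^{17/16}\rceil .$$
Let $B_R$ contain the trajectories, and let $U_n=\{a\in U:|f(a)|\ge2\sqrt d\,v\}$. For $a\in U_n$, the nearest lattice point $z$ is at distance $O(\rho)=o(v)$. For large $n$, we thus have $B(z,3\rho)\subset B(a,r/2)$ and $|f_\nu(z)|\ge v$ for some $\nu$. Take $q$ as in (5).

Since $f(\phi_t)=\dot\phi_t$, integration by parts puts $q$ in the form required by Lemma 1. Condition 1 holds with $\Lambda=j^4\omega^{\beta+5/4}$, each derivative costing a factor $O(j\omega)$. Condition 2 holds with $S=v^{d-3/4}\omega^{-1/2}$. For condition 3,
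$$\frac{\eta\Lambda^4}{r^2S}\le Cj^{17}\,v^{-d-13/4}\,\omega^{-3/8}\le Cj^{17}\omega^{-1/8}\to0 .$$
So every point of $U_n$ is accepted on $\mathcal A$. At accepted points the error is $O(r)$, by Proposition 1. At rejected points of $U$ it equals $|f(a)|<2\sqrt d\,r$.

**Step 3: the random perturbation.** It remains to prove that $\mathcal G$ is prevalent. Take $\theta\in C_c^\infty(B_2)$ equal to one on $B_1$. For each triple with $|z|\le j$, draw $\lambda$ uniform on $[1,2]$ and $\lambda'$ uniform on $[3,4]$, all independently. Put
$$g_{jz\nu}(x)=A\,\theta\Big(\frac{x-z}\rho\Big)\big[\cos(\lambda\omega x_\nu)+\cos(\lambda'\omega x_\nu)\big]e_\nu,\qquad W=\sum_{j,z,\nu}g_{jz\nu}.$$
At level $j$ there are finitely many terms, and different cells have disjoint supports. Their sum has $C^\beta$ norm at most $CA\omega^\beta=Cj^{-2}$. The series converges uniformly in the frequencies, so $W$ takes values in a compact subset of $C^\beta$.

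Fix $f_0$ and $R$, and let $f=f_0+W$. Fix a triple with $|z|\le R+1$ and $j$ large. Condition on $\bar f=f-g_{jz\nu}$, which is independent of this triple's pair $(\lambda,\lambda')$. Its norm has a deterministic bound. Write $\bar\phi$ and $\bar\ell$ for the objects associated with $\bar f$. If $|\bar f_\nu(z)|<3v/4$, the triple is good, so assume otherwise.

On $B(z,\rho/2)$, the range of $\bar f_\nu$ has length $O(\rho)$. By the pigeonhole principle, it contains a number $u$, depending only on $\bar f$, such that
$$E=\{x\in B(z,\rho/2):|\bar f_\nu(x)-u|\le\omega^{-1/2}\}\quad\text{has volume}\quad|E|\ge c\rho^{d-1}\omega^{-1/2}.$$
We have $v/2\le|u|\le C$. Choose $\xi=\lambda\omega u$ and $\xi'=\lambda'\omega u$.

**Step 4: trajectories outside the cell.** The functions $t\mapsto\bar f_\nu(\bar\phi_t(x))$ have uniformly bounded $C^\beta$ norm. Apply Lemma 2 with $\zeta=\omega|u|$, for which $\delta\zeta\ge\omega^{1/4}$. For every $x$,
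$$\mathbb E|\bar\ell_\xi(x)|^2,\ \ \mathbb E|\bar\ell_{\xi'}(x)|^2\ \le\ \frac{C\zeta^{-2\beta-1}}{A^2\delta}\ \le\ Cj^5v^{-2\beta-1}\omega^{-1/2}. \tag{6}$$
Since $\lambda$ and $\lambda'$ are independent,
$$\mathbb E\int_{B_R}|\bar\ell_\xi\bar\ell_{\xi'}|^2\le Cj^{10}v^{2d+2}\omega^{-1/2}.$$

If $|x-z|\ge3\rho$, the trajectory from $x$ avoids the support of $g_{jz\nu}$ for $|t|\le\delta$, because $\delta=o(\rho)$. So $\ell=\bar\ell$ at such points. By Markov's inequality, the second inequality in (5) fails with probability at most $Cj^{10}v^{d+1/4}$.

**Step 5: trajectories inside the cell.** Let $x\in E$ and $|t|\le\delta$. The trajectory stays in $B(z,\rho)$, where the cutoff equals one. Grönwall's inequality gives $|\phi_t(x)-\bar\phi_t(x)|\le CA\delta$. The part $\bar f$ of the field therefore contributes $\bar\ell_\xi(x)+O(\delta)$ to $\ell_\xi(x)$.

For the two waves, we use
$$\omega\,\phi_t(x)_\nu=\omega x_\nu+\omega ut+O(\omega^{1/2}\delta+\omega\delta^2+\omega A\delta)=\omega x_\nu+\omega ut+o(1).$$
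Expand the cosines into four exponentials. One of them has time frequency $\xi$. The other three frequencies differ from $\xi$ by at least $\zeta$, and they contribute $o(1)$ because $\delta\zeta\to\infty$. Thus, uniformly on $E$,
$$\ell_\xi(x)=\tfrac12e^{\mathrm i\lambda\omega x_\nu}+\bar\ell_\xi(x)+o(1),$$
and likewise for $\xi'$.

By (6) and Markov's inequality, both $|\bar\ell_\xi|$ and $|\bar\ell_{\xi'}|$ are at most $1/8$ on half of $E$, except with probability $Cj^5v^{2d+2\beta+3}$. On that half $|q|\ge1/16$. Hence
$$\int_{B(z,3\rho)}|q|^2\ge c\,(v/j)^{d-1}\omega^{-1/2},$$
which gives the first inequality in (5) for large $j$.

**Step 6: conclusion.** There are $O(j^dv^{-d})$ relevant triples at level $j$. The probability that one of them is not good is at most $Cj^{d+10}v^{1/4}$, which is summable in $j$. By the Borel–Cantelli lemma, applied for each integer $R$, we have $f_0+W\in\mathcal G$ almost surely. ∎

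### A.4. Matérn fields: proof of Theorem 2

We use two standard facts. The supremum of a continuous Gaussian field on a compact set has Gaussian tails [19]. A variable $Y$ in the Gaussian chaoses of order at most two satisfies $\|Y\|_{L^N}\le C_N\|Y\|_{L^2}$ [20].

**Lemma 3.** *Let $f$ be as in Theorem 2. Almost surely, the following holds for all $R,v,\tau_0>0$ and $0<\varepsilon<1/10$. For every sufficiently small dyadic $h$, and every $a\in B_R$ with $|f(a)|\ge v$, there is $w\in C_c^\infty(-\tau_0,\tau_0)$ such that $\ell(x)=\int w(t)\phi_t(x)_1\,dt$ satisfies*
$$\|w^{(N)}\|_\infty\le C_Nh^{-\beta-1-\varepsilon-N},\qquad \ell\ge c\ \text{ on }B(a,h^{1+\varepsilon}),\qquad |\ell|\le h^{1/2-4\varepsilon}\ \text{ on }B_R\setminus B(a,h^{1-\varepsilon}).$$
*The constants do not depend on $a$ or $h$.*

*Proof.* It suffices to fix rational parameters and an integer $L$, and to work on the event that $f$ has $C^{\beta-\varepsilon}$ norm at most $L$ on $B_{R+3}$. Call an event *negligible* if its probability is $O(h^N)$ for every $N$. We show that failure at scale $h$ is negligible. The Borel–Cantelli lemma then concludes.

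*Separating one scale.* Let $\vartheta\in C_c^\infty(B_{1/2})$ be real, even and nonzero. Let $G$ be the smooth, centered, stationary Gaussian field with covariance $K=\vartheta*\vartheta$. The spectral density of $h^\beta G(\cdot/h)$ is proportional to $h^{2\beta+d}|\hat\vartheta(h\xi)|^2$. After multiplying $\vartheta$ by a small constant, it lies below the Matérn density for all $h\le1$. On an enlarged probability space we can therefore write
$$f=\bar f+h^\beta G(\cdot/h)\,e_1,\qquad G\text{ independent of }\bar f. \tag{7}$$

Outside a negligible event, $G$ and its derivatives up to order $\lceil\beta\rceil$ are bounded by $h^{-\varepsilon/2}$ on $B_{(R+3)/h}$. Then $\bar f$ has $C^{\beta-\varepsilon}$ norm at most $L+1$ on $B_{R+3}$. The expectations below are taken over $G$, given any $\bar f$ with this bound.

Let $\bar\phi$ be the flow of $\bar f$. Choose $\tau<\tau_0/2$, small in terms of $L$. For $x,x'\in B_{R+1}$ and $|t|\le2\tau$, both flows stay in $B_{R+2}$, and Grönwall's inequality gives
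$$\tfrac12|x-x'|\le|\bar\phi_t(x)-\bar\phi_t(x')|\le2|x-x'|,\qquad |\bar f(\bar\phi_t(x))-\bar f(x)|\le\tfrac12|\bar f(x)|. \tag{8}$$

*The functional.* Take a real, nonzero $\psi\in C_c^\infty(-1,1)$ with vanishing moments of orders $0,\dots,\lceil\beta\rceil$. Put
$$Ty(t)=\int\psi(s)y(t+hs)\,ds,\qquad g_x=T\big[G(\bar\phi_\cdot(x)/h)\big].$$
Let $a,x$ belong to a grid of mesh $h^{\beta+2}$ in $B_{R+1}$, with $|\bar f(a)|\ge v/2$. Define
$$\ell(x)=h^{-\beta}\int_{-\tau}^\tau g_a(t)\,T[\dot\phi_\cdot(x)_1](t)\,dt .$$
Moving $T$ and the time derivative onto $g_a\mathbf 1_{[-\tau,\tau]}$ gives a function $w$ with the stated bounds. By (7), $\ell(x)=I_1+I_2+I_3$, where
$$I_1=\int_{-\tau}^\tau g_ag_x,\qquad I_2=h^{-\beta}\int_{-\tau}^\tau g_a\,T[\bar f_1(\bar\phi(x))],\qquad I_3=h^{-\beta}\int_{-\tau}^\tau g_a\,T[f_1(\phi(x))-f_1(\bar\phi(x))].$$

*Fluctuations.* By (8), $|\bar\phi_t(a)-\bar\phi_{t'}(a)|\ge v|t-t'|/4$. The kernel $K$ is supported in $B_1$. So, for any $x$ and $t'$, the bounded covariance $\mathbb E\,g_a(t)g_x(t')$ vanishes for $t$ outside a set of measure $Ch$. Wick's formula gives $\operatorname{Var}I_1\le Ch$.

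The vanishing moments of $\psi$ give $|T[\bar f_1(\bar\phi(x))]|\le Ch^{\beta-\varepsilon}$. Hence $I_2$ is a centered Gaussian variable of variance at most $Ch^{1-2\varepsilon}$. The number of grid pairs is polynomial in $1/h$. By the chaos moment bound, outside a negligible event all pairs satisfy
$$|I_1-\mathbb EI_1|+|I_2|\le h^{1/2-2\varepsilon}.$$

For $I_3$, let $e(t)=\phi_t(x)-\bar\phi_t(x)$. Grönwall's inequality gives $|e|+|\dot e|\le Ch^{\beta-\varepsilon}$. We can write
$$f_1(\phi_t)-f_1(\bar\phi_t)=b(t)\cdot e(t),\qquad b(t)=\int_0^1\nabla f_1(\bar\phi_t+se(t))\,ds .$$
As $\beta\ge3/2$, the function $b$ has bounded Hölder norm of exponent $1/2-\varepsilon$. Since $\int\psi=0$, we get $|T[b\cdot e]|\le Ch^{\beta+1/2-2\varepsilon}$. Altogether,
$$\ell(x)=\mathbb EI_1+O(h^{1/2-3\varepsilon}).$$

*The mean.* We have
$$\mathbb EI_1=\int_{-\tau}^\tau\iint\psi(s)\psi(s')\,K\Big(\frac{\bar\phi_{t+hs}(a)-\bar\phi_{t+hs'}(x)}h\Big)\,ds\,ds'\,dt .$$
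By (8), this is zero when $|x-a|\ge Ch$. When $|x-a|\le2h^{1+\varepsilon}$, the argument of $K$ is $(s-s')y+o(1)$, where $y=\bar f(\bar\phi_t(a))$ and $v/4\le|y|\le C$. Moreover,
$$\iint\psi(s)\psi(s')K((s-s')y)\,ds\,ds'=(2\pi)^{-d}\int|\hat\psi(\xi\cdot y)|^2|\hat\vartheta(\xi)|^2d\xi .$$
This is continuous in $y$. It is positive for $y\ne0$, because both transforms are analytic and not identically zero. Thus $\mathbb EI_1\ge c$ for such $x$.

Finally, $\ell$ has Lipschitz constant $O(h^{-\beta-1-\varepsilon})$, so the estimates extend from grid points to all $x$. For a general $a$, use the functional of the nearest grid point. ∎

*Proof of Theorem 2.* Let $1\le s\le2p$ be an integer. Put $k=d+s$ and $\Theta=4k(\beta+2)+2s$. For small $\varepsilon>0$, take a dyadic $h\asymp n^{-1/\Theta}$ and
$$D=\lceil h^{-1-\varepsilon}\rceil,\qquad r=h^{s/(2p)-5k\varepsilon}.$$
Let $U'\subset\Omega$ be a compact neighborhood of $U$ without zeros of $f$. Apply Lemma 1 on $U'$ with $q=\ell^k$, $\Lambda=h^{-\beta-1-\varepsilon}$ and $S=ch^{d(1+\varepsilon)}$.

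Condition 1 follows from Lemma 3. For conditions 2 and 3, note that $r/2\ge h^{1-\varepsilon}$ and
$$r^{2p}S\ge ch^{k-9k\varepsilon},\qquad \int_{B_R\setminus B(a,r/2)}|q|^2\le Ch^{k-8k\varepsilon},\qquad \eta\Lambda^{2k}\le Ch^{k-3k\varepsilon}\log n .$$
The last bound uses $r^{-p-1}\le h^{-s}$. So every point of $U'$ is accepted on $\mathcal A$, and Proposition 1 applies.

For (a), take $s=p=1$. This uses $2d+4$ visits. The error is $O(h^{1/2-5k\varepsilon})$, and $2\Theta<8(\beta+2)(d+2)$.

For (b), take $p=\lceil\beta/2\rceil$ and $s=2p<\beta+2$. This uses $2d+6p$ visits. The error is $O(r^{\beta-\varepsilon})$ with $r=h^{1-5k\varepsilon}$, and $\Theta<4(\beta+2)(d+\beta+3)$.

Both inequalities for $\Theta$ are strict, so a small $\varepsilon=\varepsilon(d,\beta)$ gives the stated rates. ∎

## Appendix B. Proofs of the lower bounds

### B.1. Typical fields: Theorem 3(a) and (b)

We compare the information in the data with the information needed to describe $f$, following the entropy method of Yang and Barron [21].

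*Information in the data.* Fix $\gamma<\beta+1$. Condition the law of $f$ on the event that all trajectories from the support of $\mu$ have $C^\gamma[0,1]$ norm at most $L$. This event has probability tending to one as $L\to\infty$, so it suffices to treat each large $L$. Call the conditioned law $\Pi$.

Let $\varphi$ be the noise density, and set
$$\varphi_0(y)=\min_{|x|\le L}\varphi(y-x),\qquad \mathcal Y=L^2(dy/\varphi_0),\qquad \mathcal H=L^2([0,1];\mathcal Y).$$
The data of one subject have density $p_f=\mathbb E\,\Gamma^{\otimes m}\in\mathcal H^{\otimes m}$, where $\Gamma(t,y)=\varphi(y-X(t))$. All these densities are at least $\varphi_0^{\otimes m}$. Therefore
$$\mathrm{KL}(p_f,p_g)\le\chi^2(p_f,p_g)\le\|p_f-p_g\|^2_{\mathcal H^{\otimes m}}.$$

Let $\mathcal Y_j$ consist of the products of $\varphi$ with polynomials of degree at most $j$. Expand $e^{x\cdot y/\sigma^2}$ and use $\|\,|y|^l\varphi\|_{\mathcal Y}\le C^{l+1}\sqrt{l!}$. This shows that $x\mapsto\varphi(\cdot-x)$ is smooth into $\mathcal Y$, and that for $|x|\le L$,
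$$\operatorname{dist}(\varphi(\cdot-x),\mathcal Y_j)\le C^{j+1}/\sqrt{j!}. \tag{9}$$

Let $\mathcal H_j$ be the space of $\mathcal Y_j$-valued piecewise polynomials of degree at most $\lceil\gamma\rceil$ on the $2^j$ dyadic intervals. These spaces are nested, with
$$\dim\mathcal H_j\le C2^j(j+1)^d,\qquad \operatorname{dist}(\Gamma,\mathcal H_j)\le C2^{-j\gamma}.$$
Put $\mathcal H_{-1}=\{0\}$, and consider the hyperbolic cross
$$\bigoplus_{j_1+\dots+j_m\le J}\ \bigotimes_{l=1}^m(\mathcal H_{j_l}\ominus\mathcal H_{j_l-1}).$$
Its dimension is at most $CJ^C2^J$. The squared distance of $\Gamma^{\otimes m}$ from it is at most
$$C\sum_{j_1+\dots+j_m>J}2^{-2\gamma(j_1+\dots+j_m)}\le CJ^m2^{-2\gamma J}.$$
By convexity the same holds for $p_f$. The bounded family $\{p_f\}$ thus has an $\varepsilon$-net, with centers in the family, whose cardinality $\mathcal N$ satisfies $\log\mathcal N\le C\varepsilon^{-1/\gamma}\log^C(1/\varepsilon)$.

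Let $\bar P$ be the uniform mixture of the $n$-fold products of the centers. With $\varepsilon=n^{-\gamma/(2\gamma+1)}$,
$$\mathrm{KL}(p_f^{\otimes n},\bar P)\le\log\mathcal N+n\varepsilon^2\le I_n:=Cn^{1/(2\gamma+1)}\log^Cn .$$

For common visit times, $p_f$ belongs to $\mathcal Y^{\otimes m}$. By (9), it is within $o(n^{-1/2})$ of $\mathcal Y_J^{\otimes m}$ for $J=\lceil\log n\rceil$. The same argument with $\varepsilon=n^{-1/2}$ gives $I_n=C(\log n)^{dm+1}$.

*Information in the field.* Choose $ch^{-d}$ points of $B$ at mutual distances at least $h$. In (7), the values of $G(\cdot/h)$ at these points are independent Gaussian variables of a fixed positive variance. Conditioning on $\bar f$, and taking $L$ large, gives
$$\sup_g\Pi(\|f-g\|_B\le ch^\beta)\le2e^{-ch^{-d}}.$$

Let $\mathcal S=\{\|\hat f_n-f\|_B\le ch^\beta\}$. Under $\Pi\otimes\bar P$, this event has probability at most $2e^{-ch^{-d}}$. The true joint law has divergence at most $I_n$ from $\Pi\otimes\bar P$. The data processing inequality for the indicator of $\mathcal S$ yields
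$$\mathbb P(\mathcal S)\le C(I_n+1)h^d .$$
For (a), take $ch^\beta=n^{-\alpha}$ and $\gamma$ close to $\beta+1$. For (b), take $ch^\beta=(\log n)^{-\alpha}$. In both cases the bound tends to zero.

*Shyness.* Let $W'$ be a Matérn field of order $\beta'>\beta$, multiplied by a smooth, compactly supported cutoff equal to one on $B$. Its law is tight in $C^\beta$. For any $f_0\in C^\beta$, the bound on $I_n$ holds for $f_0+W'$, and the small ball bound holds with $\beta'$ in place of $\beta$.

Choose $\beta'$ and $\alpha'$ with $\beta'/((2\beta+3)d)<\alpha'<\alpha$. The joint probability of an error at most $n^{-\alpha'}$ then tends to zero. So the fields at which $\mathbb P_f(\|\hat f_n-f\|_B\le n^{-\alpha'})\to1$ form a null set for $f_0+W'$, for every $f_0$. This set contains every field at which $\hat f_n$ has rate $n^{-\alpha}$. ∎

### B.2. Exceptional fields: Theorem 3(c)

Consider the fields $f_g(x)=g(x_1)e_1$, where $g$ is bounded together with all its derivatives and $\inf g>1$. These functions $g$ form an open subset of a Fréchet space, hence a Baire space. Since $\mu$ is a product, only the first coordinates of the observations carry information on $g$.

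For integers $l,n_0\ge1$, let $\mathcal F_{l,n_0}$ be the set of $g$ such that
$$\mathbb P_{f_g}(\|\hat f_n-f_g\|_B\le n^{-1/l})\ge3/4\qquad\text{for all }n\ge n_0 .$$
It is closed, because the law of the data is continuous in $g$ for total variation. By Baire's theorem, it suffices to show that it has empty interior.

Fix $g$ and a neighborhood of it, defined by derivatives of order at most $b$. Let $\psi$ be a primitive of $1/g$, and set
$$g_\pm=g\,\big(1\pm h^{b+1}\cos(\psi/h)\big).$$
Both functions lie in the neighborhood for small $h$, and $\|f_{g_+}-f_{g_-}\|_B\ge2h^{b+1}$.

In the coordinate $z=\psi(x_1)$, the two equations are $\dot z=1\pm h^{b+1}\cos(z/h)$. Their flows are $z+u(z,t)$ and $z+u(z+\pi h,t)$, for one function $u$ of period $2\pi h$ in $z$. Let $\tilde\mu$ be the smooth, compactly supported density of the initial value of $z$. Given the visit times, and with $\varphi$ now the one-dimensional noise density, define
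$$\Phi(z,\theta)=\tilde\mu(z)\prod_{j\le m}\varphi\big(y_j-\psi^{-1}(z+u(\theta,t_j))\big).$$
Each derivative of $\Phi$ in $z$ is bounded in $L^1(dy)$, uniformly in $z,\theta,h$ and the times.

The two densities of the observations are $p_+=\int\Phi(z,z)\,dz$ and $p_-=\int\Phi(z-\pi h,z)\,dz$. By periodicity in $\theta$,
$$p_+-p_-=\int_0^{2\pi h}\sum_{\nu\in\mathbb Z}(-1)^\nu\,\Phi(\theta+\pi h\nu,\theta)\,d\theta .$$
For a finitely supported sequence, $\sum(-1)^\nu a_\nu=(-2)^{-N}\sum(-1)^\nu\Delta^Na_\nu$, where $\Delta$ is the forward difference. Here there are $O(1/h)$ nonzero differences, each of $L^1$ norm $O(h^N)$. Hence $\|p_+-p_-\|_{L^1}\le C_Nh^N$ for every $N$.

Take $h^{b+1}=n^{-1/(2l)}$. The two fields are then more than $2n^{-1/l}$ apart on $B$. The total variation distance between the two samples is at most $C_Nnh^N$, which tends to zero for large $N$. If both $g_\pm$ belonged to $\mathcal F_{l,n_0}$, this distance would be at least $1/2$. So $\mathcal F_{l,n_0}$ has empty interior. ∎
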